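\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\xhdr}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qb}{\overline{q}}
\newcommand{\cu}{\underline{c}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the $1/(\ee-1)$ Welfare Guarantee\\ for Two-Sided Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Service platforms set consumer prices and provider wages for many quality levels at once.
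Liu, Ma and Xiao (2026) model this as a two-sided screening problem in which utilities are linear in bounded types that have densities.
They prove that, under monotone hazard rates on both sides, a profit-optimal menu attains at least $1/(\ee-1)$ of optimal social welfare, and that the constant is tight.
Their proof first solves the profit and welfare problems by convexifying the cost function, and then compares the two solutions at each quality.

We give a proof that solves neither problem.
We mix a profit optimum with a small amount of a competing trading distribution, scaled down by $\ee-1$.
One elementary inequality shows that the mixture meets the welfare guarantee, and the mixing weight then tends to zero.
The argument applies to every profit-optimal menu and uses no ironing or first-order condition.
We also give a condensed proof of their convexification theorem, which needs no hazard rate assumption.
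All proofs start from the definition of a menu.
\end{abstract}

\section{Introduction}

A platform that sells rides or lodging at several quality levels has to screen two populations.
Its prices determine which consumers ask for each quality, and its wages determine which providers supply it.
A platform seeking profit restricts trade in order to charge the first group more and pay the second group less.

\citet{LMX} prove two central results about this market.
Their Theorem~3.3 describes optimal menus through the greatest convex minorant of the cost function.
Their Theorem~4.3 builds on that description and shows that, under monotone hazard rate (MHR) conditions on both sides, profit maximization keeps a tight fraction $1/(\ee-1)$ of optimal welfare.
This order of argument suggests two questions:
\par\smallskip
\noindent(1) \emph{Can the welfare guarantee be proved without finding the optimal menus?}\par
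\noindent(2) \emph{How directly can the optimal menus themselves be derived?}
\par\smallskip
We work in their model, with all of its generality, and give separate proofs of the two results.

\subsection{Our contribution and techniques}

The main contribution is the new proof of the welfare guarantee.
The following instance shows the difficulty that it avoids.

\begin{example}\label{ex:run}
Let qualities range over $[0,1]$ and let both types be uniform on $[0,1]$.
Let the cost function have slope $3/2$ below quality $1/2$ and slope $1/2$ above it.
Write $z(q)$ for the mass trading at quality at least $q$.
Maximizing profit separately at each quality gives $z=1/5$ on the lower half and $z=1/3$ on the upper half.
No menu produces this, because $z$ must be nonincreasing.
\end{example}

\xhdr{Efficiency of profit maximization.}
The monotonicity constraint is the reason the earlier proof needs ironing.
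We use only that the constraint is convex and permits scaling down.
If $z$ and $v$ are trading distributions, then so is
\[
z_t=(1-t)\,z+t\,\frac{v}{\ee-1},\qquad 0<t<1.
\]
Under MHR, profit $\Pi$ and welfare $W$ satisfy
\begin{equation}\label{eq:mix}
(1-t)\,\Pi(z)+t\,\frac{W(v)}{\ee-1}\;\le\;(1-t)\,\Pi(z_t)+t\,W(z_t).
\end{equation}
This holds for \emph{all} $z$ and $v$, so it can be checked one quality at a time, with the original cost function (Lemma~\ref{lem:mix}).
If $z$ maximizes profit, then $\Pi(z_t)\le\Pi(z)$, and hence $W(z_t)\ge W(v)/(\ee-1)$.
Letting $t\to0$ gives the guarantee (Theorem~\ref{thm:main}).

The proof of the inequality in \citet{LMX} uses the convexified cost, monotonicity of the pointwise maximizers, an ordering of the two optima (their Lemma~4.4), and a first-order condition with separate boundary cases.
Ours uses none of these.
It also applies unchanged when trading distributions are restricted to a convex family containing zero (Remark~\ref{rem:convex}).

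\xhdr{Structure of optimal menus.}
One accounting formula, valid even when supply exceeds demand, reduces menus to trading distributions (Proposition~\ref{prop:reduce}).
It takes the place of the three separate reduction results of \citet[Proposition~2.1 and Theorems~3.1--3.2]{LMX}.
The convexification theorem then follows, for both objectives and without MHR, from one application of Fubini's theorem (Theorem~\ref{thm:convex}).
This part is a condensed form of their ironing argument and rests on the same idea.

\addtocounter{definition}{-1}
\begin{example}[cont.]
The convexified cost is $q$.
An optimal menu for profit offers only quality $1$, at price $3/4$ and wage $1/4$, so that $z\equiv1/4$.
Its welfare is $3/16$, while the optimal welfare is $1/4$.
\end{example}

\subsection{Related work}

The model extends the quality screening problem of \citet{MR} to two sides.
The model, the theorems reproved here, and the transfer formulas \eqref{eq:transfers} are due to \citet{LMX}.
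Theirs is the only earlier proof of the two-sided guarantee that we know.

\xhdr{Profit and gains from trade.}
\citet{Fei} obtains the tight constant $1/(\ee-1)$ for a seller who posts one price to an MHR buyer.
\citet{AR} bound deadweight loss in Cournot markets by the curvature of demand.
These results concern a single market, where no monotonicity constraint arises.
Bounding an MHR curve by its tangent is standard in this literature, and our tight instance is a variant of the truncated exponential used by \citet{Fei} and \citet{LMX}.
From \citet[Lemma~5.3]{LMX} we borrow the formulation of MHR as concavity in the logarithm of mass.
That lemma also scales down the welfare optimum, by $\ee$, in order to bound optimal profit.

\xhdr{Variational inequalities.}
Testing an equilibrium against a competing solution, without computing either, is a standard way to bound the price of anarchy; see \citet{CSS}.
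Our argument is in that spirit.
Taking the tangent at the perturbed point and passing to the limit afterwards follows the device of \citet{Minty}.
To our knowledge, inequality \eqref{eq:mix} is new.

\xhdr{Ironing.}
Ironing and the envelope formula for payments go back to \citet{Myerson}, and \citet{Toikka} extends ironing to nonlinear objectives.
Working with the inverse of the allocation follows \citet{GLS} and \citet{NS}.
\citet{Augias} combines the two approaches to weaken concavity assumptions.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Types.}
Qualities lie in $Q=[0,\qb]$.
The cost function $c:Q\to[0,\infty)$ is absolutely continuous and strictly increasing, with $c(0)=0$.
There is a unit mass of consumers with types $\theta\sim F$ and a unit mass of providers with types $\mu\sim G$.
Both distributions have densities and are strictly increasing on their supports $[\underline\theta,\overline\theta]$ and $[\underline\mu,\overline\mu]$, which are bounded subintervals of $[0,\infty)$.
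We index each side by a uniform \emph{rank} $u\in[0,1]$.
The consumer and the provider of rank $u$ have types
\[
a(u)=F^{-1}(1-u),\qquad b(u)=G^{-1}(u).
\]
Both functions are continuous; $a$ is strictly decreasing and $b$ is strictly increasing.

\xhdr{Menus.}
A \emph{menu} consists of a set $T\subseteq Q$ containing $0$, and prices and wages $p,w:T\to[0,\infty)$ with $p(0)=w(0)=0$.
A consumer chooses $q_C(\theta)\in T$ to maximize $\theta q-p(q)$, and a provider chooses $q_P(\mu)\in T$ to maximize $w(q)-\mu c(q)$.
As in \citet{LMX}, we consider menus for which these maxima are attained.
We write $U_C(\theta)$ and $U_P(\mu)$ for their values.

Demand and supply at $q>0$ are $D(q)=\Pr[q_C\ge q]$ and $S(q)=\Pr[q_P\ge q]$.
A menu is \emph{feasible} if $D\le S$, and \emph{strictly matched} if $D=S$.
Its \emph{profit} is $\E[p(q_C)]-\E[w(q_P)]$ and its \emph{welfare} is $\E[\theta q_C]-\E[\mu c(q_P)]$.
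Optimality always refers to the class of all feasible menus.

\xhdr{Trading distributions.}
A \emph{trading distribution} is a nonincreasing left-continuous function $z:(0,\qb]\to[0,1]$.
The functions $D$ and $S$ are examples.
A menu \emph{implements} $z$ if $D=S=z$.
Put $x_z(u)=\sup\{q:z(q)\ge u\}$, with $\sup\emptyset=0$.
By left continuity, for $q\in(0,\qb]$,
\begin{equation}\label{eq:inverse}
q\le x_z(u)\iff u\le z(q).
\end{equation}

\xhdr{Objectives.}
For a marginal cost $\kappa\ge0$, let $J(u;\kappa)=a(u)-\kappa b(u)$ and define
\begin{align*}
\pi(y;\kappa)&=y\,J(y;\kappa), & \Pi(z)&=\int_0^{\qb}\pi(z(q);c'(q))\dd q,\\
\omega(y;\kappa)&=\int_0^yJ(u;\kappa)\dd u, & W(z)&=\int_0^{\qb}\omega(z(q);c'(q))\dd q.
\end{align*}
When an argument covers both objectives, $V$ stands for $\Pi$ or $W$, and we write its integrand as $A(y)-\kappa B(y)$.
Thus $(A,B)=(y\,a(y),\,y\,b(y))$ for profit and $(A,B)=(\int_0^ya,\,\int_0^yb)$ for welfare.
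In both cases $A$ and $B$ are continuous, $B(0)=0$, and $B$ is strictly increasing.

\begin{proposition}\label{prop:reduce}
For every instance $(Q,c,F,G)$:
\begin{enumerate}
\item[(i)] Each trading distribution $z$ is implemented by a menu with profit $\Pi(z)$ and welfare $W(z)$ that posts only $0$ and the values of $x_z$.
\item[(ii)] For either objective, the value of a feasible menu is at most $V(D)$, and equality forces strict matching.
A strictly matched menu has welfare $W(D)$.
\end{enumerate}
\end{proposition}

Consequently, the optimal value over menus is $\sup_zV(z)$, and every optimal menu implements a maximizer of $V$.
The proof is in Appendix~\ref{app:reduce}.

\section{Characterization of Optimal Menus}\label{sec:char}

This section identifies an optimal menu for each objective.
The proof of the welfare inequality in Section~\ref{sec:eff} does not use it.

\begin{definition}[Convexified cost]
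Let $\cu$ be the greatest convex function on $Q$ with $\cu\le c$.
A quality $q$ is a \emph{contact} if $\cu(q)=c(q)$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~3.3]{LMX}}]\label{thm:convex}
For every instance, there are a profit-optimal trading distribution $z^\Pi$ and a welfare-optimal trading distribution $z^W$ such that, for almost every $q$,
\[
z^\Pi(q)=\max\argmax_{y\in[0,1]}\pi(y;\cu'(q)),\qquad
z^W(q)=\max\argmax_{y\in[0,1]}\omega(y;\cu'(q)).
\]
Each is implemented by an optimal menu that posts only contacts.
\end{theorem}

The proof, in Appendix~\ref{app:convex}, writes the objective as its convexified version minus a nonnegative charge for traders assigned to noncontact qualities.
The stated distributions maximize the first term and pay no charge.

\section{Efficiency of Profit Maximization}\label{sec:eff}

\begin{definition}[Monotone hazard rates]
An instance satisfies \emph{MHR} if $F'/(1-F)$ is nondecreasing and $G'/G$ is nonincreasing.
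\end{definition}

\begin{theorem}[{cf.\ \citealp[Theorem~4.3]{LMX}}]\label{thm:main}
For every instance satisfying MHR, every profit-optimal menu attains at least $1/(\ee-1)$ of the optimal welfare.
In particular, $W(z^\Pi)/W(z^W)\ge1/(\ee-1)$ whenever $W(z^W)>0$.

The constant is tight: this ratio tends to $1/(\ee-1)$ along a sequence of MHR instances.
\end{theorem}

Informally, if welfare were below this fraction, the platform could raise its profit by moving slightly toward a scaled-down copy of the welfare optimum.
The next lemma makes this precise at a single quality.

\begin{lemma}\label{lem:mix}
Assume MHR and fix $\kappa\ge0$, which we omit from the notation.
For $y_0,y_1\in[0,1]$ and $0<t<1$, the mass $y=(1-t)y_0+t\,y_1/(\ee-1)$ satisfies
\[
(1-t)\,\pi(y_0)+t\,\frac{\omega(y_1)}{\ee-1}\;\le\;(1-t)\,\pi(y)+t\,\omega(y).
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:mix}, and the theorem in Appendix~\ref{app:main}.

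\begin{remark}\label{rem:convex}
Let $\mathcal Z$ be a convex set of trading distributions containing $0$.
If $z,v\in\mathcal Z$, then $z_t\in\mathcal Z$.
The same proof therefore shows that, under MHR, any maximizer $z$ of $\Pi$ over $\mathcal Z$ has $W(z)\ge\sup_{v\in\mathcal Z}W(v)/(\ee-1)$.
This covers a prescribed finite list of quality tiers, capacity limits on $z(q)$, and an upper bound on the total quality $\int z$.
\end{remark}

\section{Conclusion and Discussion}

The $1/(\ee-1)$ guarantee follows from one scalar inequality and the freedom to mix and scale down trading distributions.
It does not depend on the form of the optimal menus.

We have not revisited the results of \citet{LMX} on limited menus and computation.
The trading distributions that use at most $m$ freely chosen qualities do not form a convex set, so our argument does not compare the profit and welfare optima within that class.

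\appendix

\section{Omitted Proofs in Sections \ref{sec:prelim} and \ref{sec:char}}

\subsection{Proof of Proposition \ref{prop:reduce}}\label{app:reduce}

\begin{proof}
We compute the value of an arbitrary menu and read off both parts.

\xhdr{Sorting.}
Let ranks $u<u'$ on one side have best choices $q_1$ and $q_2$.
Adding their optimality inequalities gives $(a(u)-a(u'))(q_1-q_2)\ge0$ for consumers and $(b(u')-b(u))(c(q_1)-c(q_2))\ge0$ for providers.
So $q_1\ge q_2$.
Hence all but countably many ranks have a unique best choice, and tie-breaking is immaterial.
Up to endpoints, the ranks choosing at least $q$ are $[0,D(q)]$ for consumers and $[0,S(q)]$ for providers.

\xhdr{Accounting.}
Write $q_C=\int_0^{\qb}\mathbf 1\{q_C\ge q\}\dd q$ and $c(q_P)=\int_0^{\qb}c'(q)\mathbf 1\{q_P\ge q\}\dd q$.
By Fubini's theorem, the welfare of the menu is
\[
\int_0^{\qb}\Big[\int_0^{D(q)}a(u)\dd u-c'(q)\int_0^{S(q)}b(u)\dd u\Big]\dd q .
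\]
The functions $U_C$ and $U_P$ are maxima of affine functions with bounded slopes.
They are therefore Lipschitz, with derivatives $q_C$ and $-c(q_P)$ almost everywhere.
Integrating these derivatives, with the same two expansions, gives
\begin{align*}
U_C(\theta)&=U_C(\underline\theta)+\int_0^{\qb}\big(\theta-a(D(q))\big)^+\dd q,\\
U_P(\mu)&=U_P(\overline\mu)+\int_0^{\qb}c'(q)\big(b(S(q))-\mu\big)^+\dd q.
\end{align*}
Here $\E(\theta-a(y))^+=\int_0^ya-y\,a(y)$ and $\E(b(y)-\mu)^+=y\,b(y)-\int_0^yb$.
Profit equals welfare minus $\E U_C+\E U_P$.
So, for either objective, the value of the menu is
\begin{equation}\label{eq:account}
\int_0^{\qb}\big[A(D(q))-c'(q)B(S(q))\big]\dd q-r,
\end{equation}
where $r=0$ for welfare and $r=U_C(\underline\theta)+U_P(\overline\mu)\ge0$ for profit.

\xhdr{Part (ii).}
Feasibility gives $B(S)\ge B(D)$, so \eqref{eq:account} is at most $V(D)$.
If $S>D$ at some quality, then by left continuity $S>D$ on an interval.
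Since $c$ is strictly increasing, the bound is then strict.
If $S=D$, then \eqref{eq:account} gives welfare $W(D)$.

\xhdr{Part (i).}
Post $0$ and the values of $x_z$, with
\begin{equation}\label{eq:transfers}
p(q)=\int_0^qa(z(s))\dd s,\qquad w(q)=\int_0^qc'(s)\,b(z(s))\dd s.
\end{equation}
At quality $q$, the consumer and the provider of rank $u$ obtain
\[
\int_0^q\big[a(u)-a(z(s))\big]\dd s
\qquad\text{and}\qquad
\int_0^qc'(s)\big[b(z(s))-b(u)\big]\dd s.
\]
By \eqref{eq:inverse}, both integrands are nonnegative for $s\le x_z(u)$ and nonpositive afterwards.
Thus $x_z(u)$ is a best choice for both, and \eqref{eq:inverse} gives $D=S=z$.
For $u=1$ both integrands are nonpositive throughout, so $r=0$ and \eqref{eq:account} equals $V(z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

We use two standard facts about $\cu$ and recall why they hold.

First, $0$ and $\qb$ are contacts and $\cu$ is continuous on $Q$; being convex, it is then absolutely continuous.
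At $0$ this follows from $0\le\cu\le c$.
At $\qb$ it follows because, for each $\eta>0$, a sufficiently steep line through $(\qb,c(\qb)-\eta)$ lies below $c$.

Second, $\cu$ is affine near any noncontact quality.
Indeed, some constant separates $\cu$ from $c$ on a small interval around that quality.
Replacing $\cu$ by its chord there gives another convex minorant of $c$, which is at least $\cu$ and hence equal to it.

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Fix either objective and let $z$ be a trading distribution.
By \eqref{eq:inverse}, $B(z(q))=\int_0^1\mathbf 1\{q\le x_z(u)\}\dd B(u)$.
Multiplying by $c'-\cu'$ and applying Fubini's theorem gives
\begin{equation}\label{eq:charge}
V(z)=\int_0^{\qb}\big[A(z(q))-\cu'(q)B(z(q))\big]\dd q-\int_0^1(c-\cu)(x_z(u))\dd B(u).
\end{equation}
The last integral is nonnegative.
It suffices to find $z^*$ that maximizes the first integrand almost everywhere and makes the last integral vanish.

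Let $Z(\kappa)$ be the largest maximizer of $A-\kappa B$ on $[0,1]$.
For $\kappa_1<\kappa_2$, adding the two optimality inequalities gives $B(Z(\kappa_1))\ge B(Z(\kappa_2))$, so $Z$ is nonincreasing.
Let $\cu'_-$ be the left derivative of $\cu$, which is nondecreasing, and put
\[
z^*(q)=\lim_{s\uparrow q}Z(\cu'_-(s)).
\]
Then $z^*$ is a trading distribution, and it equals $Z(\cu'(q))$ outside a countable set.

Suppose $0<x_{z^*}(u)<\qb$.
By \eqref{eq:inverse}, $z^*\ge u$ to the left of this quality and $z^*<u$ to its right.
So $z^*$ is not constant near it, and $\cu$ is not affine near it.
Hence every value of $x_{z^*}$ is a contact, and the last integral in \eqref{eq:charge} vanishes.
Thus $z^*$ maximizes $V$.
By Proposition~\ref{prop:reduce}, it is implemented by an optimal menu that posts only contacts.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:eff}}

\subsection{Proof of Lemma \ref{lem:mix}}\label{app:mix}

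\begin{proof}
We have $y<1$, and the claim is trivial if $y=0$, so let $0<y<1$.
Subtracting the constant $J(y)$ from $J$ lowers both sides of the claim by $yJ(y)$.
We may therefore assume $J(y)=0$.
Then $\pi(y)=0$, and $\omega(y)=\int_0^1J^+\ge0$ because $J$ is nonincreasing.

MHR says that $-\log(1-F)$ is convex and $\log G$ is concave.
Inverting these increasing functions shows that $a(u)$ is concave and $b(u)$ is convex as functions of $\log u$.
So $J$ is a nonincreasing concave function of $\log u$.
Its supporting line at $y$ gives $H\ge0$ such that
\[
J(u)\le H\log(y/u)\qquad(0<u\le1).
\]
Since $\log s\le s-1$, this yields
\begin{equation}\label{eq:one}
\pi(y_0)\le H\,(y-y_0),
\end{equation}
which is also clear for $y_0=0$.
It further yields $J(u)\le J^+(u)-H\log^+(u/y)$, where $\log^+=\max\{\log,0\}$.
Now
\[
\int_0^{y_1}\big(1-\log^+(u/y)\big)\dd u\le\int_0^{\ee y}\big(1-\log^+(u/y)\big)\dd u=(\ee-1)\,y,
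\]
because the integrand changes sign at $u=\ee y$.
Hence $\omega(y_1)\le\omega(y)+H\big((\ee-1)y-y_1\big)$.
Dividing by $\ee-1>1$ and using $\omega(y)\ge0$, we obtain
\begin{equation}\label{eq:two}
\frac{\omega(y_1)}{\ee-1}\le\omega(y)+H\Big(y-\frac{y_1}{\ee-1}\Big).
\end{equation}
Add \eqref{eq:one} and \eqref{eq:two} with weights $1-t$ and $t$.
The terms in $H$ cancel by the definition of $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{example}\label{ex:tight}
Let $Q=[0,1]$, $c(q)=q$, and $J_0(u)=\min\{1,\log(1/u)\}$, with $J_0(0)=1$.
For $\varepsilon>0$, specify the types by
\[
a(u)=J_0(u)+\varepsilon(1-u),\qquad b(u)=\varepsilon u.
\]
Both distributions have bounded supports and bounded positive densities.
The consumer hazard rate at type $a(u)$ is $1/(\varepsilon u+\mathbf 1\{u>1/\ee\})$, which decreases in $u$ and so increases in the type.
The provider satisfies $G'(\mu)/G(\mu)=1/\mu$.
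Thus MHR holds.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the inequality first and then evaluate Example~\ref{ex:tight}.

\xhdr{The guarantee.}
By Proposition~\ref{prop:reduce}, a profit-optimal menu implements a maximizer $z$ of $\Pi$ and has welfare $W(z)$, while the optimal welfare is $\sup_vW(v)$.
Fix a trading distribution $v$ and $0<t<1$.
Then $z_t=(1-t)z+t\,v/(\ee-1)$ is a trading distribution.
Apply Lemma~\ref{lem:mix} with $\kappa=c'(q)$, $y_0=z(q)$ and $y_1=v(q)$, and integrate over $q$.
This gives \eqref{eq:mix}.
Since $\Pi(z_t)\le\Pi(z)$, we conclude that
\[
W(z_t)\ge\frac{W(v)}{\ee-1}.
\]
The integrand of $W$ is continuous in the mass and bounded in absolute value by the integrable function $\overline\theta+\overline\mu\,c'(q)$.
So $W(z_t)\to W(z)$ as $t\to0$, and $W(z)\ge W(v)/(\ee-1)$.

\xhdr{Tightness.}
In Example~\ref{ex:tight}, $c'\equiv1$ and constant functions are trading distributions.
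Hence an optimum for either objective maximizes its integrand almost everywhere.
As $\varepsilon\to0$, $J(\cdot\,;1)$ tends uniformly to $J_0$.
The function $uJ_0(u)$ has the unique maximizer $1/\ee$, so all maximizers of $\pi(\cdot\,;1)$ tend to $1/\ee$.
The welfare of a profit optimum therefore tends to $\int_0^{1/\ee}J_0=1/\ee$.
The optimal welfare tends to $\int_0^1J_0=1-1/\ee$.
The ratio tends to $1/(\ee-1)$.
\end{proof}

\end{document}
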